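# Sharp Comparison of Simulated Tempering and Integrated Tempering Sampling for Langevin Dynamics with Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** For overdamped dynamics, the large deviation rate functional of simulated tempering increases with the switching frequency. This is the theoretical reason for preferring its infinite switching limit, integrated tempering sampling (ITS). Molecular dynamics, however, is run with inertia. We show that exact monotonicity then fails, and we prove the inequality that replaces it. Let $\kappa$ be the largest difference between the tempered forces, divided by the friction coefficient. For the empirical distribution of the configuration, and for all momentum-symmetric deviations in phase space, the rate functional at any switching frequency is at most $(1+3\kappa)^2$ times that of ITS. A bound of the same form compares any two finite frequencies. The bounds hold at every friction, in every dimension and for any number of temperatures, and they reduce to the overdamped ordering as the friction tends to infinity. Two examples show that the dependence on $\kappa$ is optimal up to the numerical constant.

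## I. Introduction

A molecular simulation at the physical temperature can remain in one metastable state for its entire length. Simulated tempering [1] addresses this by letting the temperature jump along a ladder, so that barriers are crossed at the hot end and statistics are collected at the cold end. Gao's integrated tempering sampling [2] has no jumps, and instead moves the system on one effective potential built from the whole ladder.

You, Li, Lu and Ge [3] identified ITS with the infinite switching limit of simulated tempering molecular dynamics (STMD). For overdamped dynamics they showed that the rate functional of the empirical measure is $J_0+\nu J_1$, where $\nu$ is the switching frequency and $J_1\ge0$. Faster switching is therefore always better. They also wrote down the limiting equations with inertia and used them in a simulation. Their efficiency argument, however, needs reversibility, which the inertial dynamics lacks.

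In this paper we compare switching frequencies at arbitrary friction. Theorem 1 states that, once the temperature label is discarded, increasing $\nu$ can lower the rate functional by at most an explicit factor. This factor is independent of the frequencies and of the deviation considered, and it tends to one in the overdamped limit. The theorem also shows that the rate functional converges to that of ITS with relative error $O(1/\nu)$, uniformly over deviations. Theorem 2 states that the factor has the right order at both high and low friction. In particular, at low friction a finite frequency can outperform ITS by an arbitrarily large factor.

The use of large deviations to compare exchange rates is due to Dupuis, Liu, Plattner and Doll [4], and was developed for general reversible switching processes by Lu and Vanden-Eijnden [5]. Díaz-Pérez and Mulet [6] recently established the fast-exchange limit in law for general Markov dynamics. The work closest to ours is by Martinsson, Lu, Leimkuhler and Vanden-Eijnden [7]. They state an additive formula, and hence exact monotonicity, for inertial dynamics with a diffusing temperature, and they assert that their conclusions also hold for a discrete ladder. Our examples disprove exact monotonicity for a ladder with Poisson switching times. Our starting formula adapts the decomposition of rate functionals into symmetric and antisymmetric parts by Bodineau and Lefevere [8] and by Ferré and Stoltz [9]. To our knowledge, the comparison arguments built on it are new.

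We describe the dynamics in Sec. II and state the results in Sec. III. The comparison with ITS is proved in Sec. IV and extended to two finite frequencies in Sec. V. Section VI recovers the overdamped theory, Sec. VII contains the examples, and Sec. VIII concludes. The formula for the rate functional is derived in the Appendix.

## II. Simulated tempering molecular dynamics with inertia

Let $\Omega$ be a periodic box of dimension $d$, and let $V$ be a smooth potential on $\Omega$. We set the mass and the physical inverse temperature $\beta_1$ equal to one. Given inverse temperatures $\beta_1,\dots,\beta_N>0$ and weights $n_k>0$, put

$$
U_k=\beta_kV-\ln n_k,\qquad U=-\ln\sum_ke^{-U_k},\qquad \omega_k=e^{U-U_k}.
$$

We use the force-scaled form of STMD, which is the form that converges to ITS [3, 7]:

$$
\dot x=p,\qquad \dot p=-\nabla_xU_{k(t)}(x)-\gamma p+\sqrt{2\gamma}\,\eta . \tag{1}
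$$

Here $\gamma>0$ is the friction and $\eta$ is white noise. The label jumps from $k$ to $l$ at rate $\nu q_{kl}(x)$, where the $q_{kl}\ge0$ are continuous and

$$
\omega_kq_{kl}=\omega_lq_{lk},\qquad \sum_lq_{kl}\le1 .
$$

The equilibrium is $\varrho\propto e^{-U_k(x)}dx\,M(dp)$, where $M$ is the standard Gaussian measure. ITS is (1) with $U$ in place of $U_{k(t)}$, and we refer to it as the case $\nu=\infty$.

From now on, $\nabla$ without a subscript means $\nabla_p$. The generator of STMD is $\mathcal L^\nu=\mathcal A+\gamma\mathcal S+\nu\mathcal Q$, with

$$
\mathcal A=p\cdot\nabla_x-\nabla_xU_k\cdot\nabla,\qquad
\mathcal S=\Delta_p-p\cdot\nabla,\qquad
(\mathcal Qu)_k=\sum_lq_{kl}(u_l-u_k).
$$

The generator of ITS is $\bar{\mathcal A}+\gamma\mathcal S$, with $\bar{\mathcal A}=p\cdot\nabla_x-\nabla_xU\cdot\nabla$. The vectors $c_k=\nabla_xU_k-\nabla_xU$ satisfy

$$
\mathcal A=\bar{\mathcal A}-c_k\cdot\nabla,\qquad \nabla_x\omega_k=-\omega_kc_k,\qquad \sum_k\omega_kc_k=0. \tag{2}
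$$

Two parameters enter the results. The first is the spread of the forces relative to the friction:

$$
K=\max_{k,l}\sup_x|\nabla_xU_k-\nabla_xU_l|,\qquad \kappa=K/\gamma .
$$

We exclude the trivial case $K=0$. The second is a lower bound $\lambda\in(0,1]$ on the spectral gap of the label at a frozen configuration:

$$
\mathcal E(v):=\frac12\sum_{k,l}\omega_kq_{kl}(v_k-v_l)^2\ \ge\ \lambda\operatorname{Var}_\omega(v)
\qquad\text{for all }x\in\Omega,\ v\in\mathbb R^N. \tag{3}
$$

For the two-temperature Metropolis rule of [3] we have $\mathcal E(v)=\min(\omega_1,\omega_2)(v_1-v_2)^2$, so we may take $\lambda=1$.

## III. Large deviation rate functional of the empirical measure

### A. Main results

A *test function* is a smooth, compactly supported function $u_k(x,p)$. Writing $\mu(f)=\int f\,d\mu$, we define the Donsker–Varadhan functional [10] by

$$
\mathcal I^\nu(\mu)=\sup_u\ \mu\bigl(-e^{-u}\mathcal L^\nu e^u\bigr), \tag{4}
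$$

where the supremum runs over test functions. As in [3–5, 7], this is our measure of efficiency. It is the exponent in the probability $e^{-T\mathcal I^\nu(\mu)}$ that the empirical measure at time $T$ lies near $\mu$, so a larger value means faster convergence. Large deviation principles for inertial dynamics, without and with switching, are treated in [9, 11, 12]. Our statements and proofs use only the definition (4).

ITS has no label, so the two methods must be compared through marginals. If $m$ is a probability measure on $\Omega$ or on $\Omega\times\mathbb R^d$, set

$$
I^\nu(m)=\inf\{\mathcal I^\nu(\mu):\ \mu\text{ has marginal }m\},
$$

and define $I^\infty(m)$ in the same way from the generator of ITS. Let $R$ be the flip $p\mapsto-p$. The words *even* and *odd* refer to $R$, and a measure is *symmetric* if it is invariant under $R$.

**Theorem 1.** *Let $\gamma>0$. Let $m$ be any probability measure on $\Omega$, or any symmetric probability measure on $\Omega\times\mathbb R^d$.*

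*(a) For every $\nu\ge0$, and without assumption (3),*
$$I^\nu(m)\le(1+3\kappa)^2\,I^\infty(m).$$

*(b) For all $0\le\nu\le\nu'<\infty$,*
$$I^\nu(m)\le\bigl(1+4\kappa/\sqrt\lambda\bigr)^2\,I^{\nu'}(m).$$

*(c) For every $\nu>0$, with $\delta=K^2/(4\lambda\gamma\nu)$,*
$$(1+\delta)^{-1}I^\infty(m)\le I^\nu(m)\le(1+\delta)\,I^\infty(m).$$

**Theorem 2.** *There is an absolute constant $c_*>0$ with the following property. For every $\kappa_0>0$ there are a one-dimensional, two-temperature Metropolis system with $\kappa\le\kappa_0$, a frequency $0<\nu<\infty$, and a symmetric measure $m$ with $0<I^\infty(m)<\infty$, such that*
$$I^\nu(m)\ge(1+c_*\kappa_0)^2\,I^\infty(m).$$

By part (c), $I^{\nu'}(m)\to I^\infty(m)$ as $\nu'\to\infty$. Theorem 2 therefore shows that the dependence on $\kappa$ is optimal in both (a) and (b), up to the numerical constants.

### B. A formula for the rate functional

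Fix $x$. Let $g=(g_k(p))_k$ be nonnegative with components in the Gaussian Sobolev space $H^1(M)$, and let $\phi$ be a test function. For $a,b>0$ define

$$
F^\nu_{a,b}(g,\phi)=\int\Bigl\{\sum_k\omega_k\bigl[a|\nabla g_k|^2-g_k^2\bigl(\mathcal A\phi_k+b|\nabla\phi_k|^2\bigr)\bigr]+\nu\mathcal J(g,\phi)\Bigr\}\,dM, \tag{5}
$$

where

$$
\mathcal J(g,\phi)=\sum_{k,l}\omega_kq_{kl}\bigl[g_k^2-g_kg_l\cosh(\phi_k-\phi_l)\bigr]
=\mathcal E(g\cosh\phi)-\mathcal E(g\sinh\phi). \tag{6}
$$

ITS is the special case $N=1$, $U_1=U$. In that case we write

$$
F^\infty_{a,b}(G,\psi)=\int\bigl[a|\nabla G|^2-G^2(\bar{\mathcal A}\psi+b|\nabla\psi|^2)\bigr]dM .
$$

Lemmas 1 and 2 thus cover ITS as well. The first is proved in the Appendix.

**Lemma 1.**

*(i) For every $\mu$, $\mathcal I^\nu(R\mu)=\mathcal I^\nu(\mu)$.*

*(ii) Let $\mu$ be symmetric, with position marginal $\rho$. Then $\mathcal I^\nu(\mu)=\infty$ unless $\mu=\omega_k(x)g_k(x,p)^2\rho(dx)M(dp)$ with $g_k(x,\cdot)\in H^1(M)$ for $\rho$-almost every $x$. In that case*

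$$
\mathcal I^\nu(\mu)=\sup_{\phi\ \mathrm{odd}}\int F^\nu_{\gamma,\gamma}(g,\phi)\,d\rho . \tag{7}
$$

*(iii) If $\phi$ is the odd part of a test function $u$, then for every $x$ and every even $g$,*

$$
-\int\sum_k\omega_kg_k^2\,(e^{-u}\mathcal L^\nu e^u)_k\,dM\le F^\nu_{\gamma,\gamma}(g,\phi).
$$

Formula (7) shows why the overdamped argument does not carry over. The frequency appears inside the supremum, where it multiplies a term of indefinite sign. This dependence is absent from Eq. (25) of [7].

In fact, if $\mu=\omega_km$ with $m$ symmetric, then $g$ does not depend on $k$ and $\mathcal J\le0$. On these measures $\mathcal I^\nu(\mu)$ is *nonincreasing* in $\nu$. To prove Theorem 1, we must redistribute mass among the labels in a way that depends on $\phi$.

### C. Duality

Let $f(x,p)$ be bounded, continuous and even. We call an odd test function $\phi$ a *$(\nu;a,b)$-certificate for $f$* if

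$$
\int f\sum_k\omega_kg_k^2\,dM\le F^\nu_{a,b}(g,\phi)\qquad\text{for every }x\text{ and every even }g. \tag{8}
$$

**Lemma 2.** *For a symmetric measure $m$ on phase space, $I^\nu(m)$ is the supremum of $m(f)$ over all $f$ that have a $(\nu;\gamma,\gamma)$-certificate. Moreover, $I^\nu(m)$ is lower semicontinuous in $\nu\in[0,\infty)$.*

*Proof.* By Lemma 1(i) and the convexity of $\mathcal I^\nu$, the infimum defining $I^\nu(m)$ may be restricted to symmetric $\mu$. If $f$ has a certificate, (7) gives $\mathcal I^\nu(\mu)\ge m(f)$ for each such $\mu$.

Conversely, these measures form a weakly compact convex set. The expression in (4) is affine and continuous in $\mu$, and concave in $u$. Under these hypotheses Fan's minimax theorem [13] allows us to exchange the infimum and the supremum. Writing $h^u$ for the even part of $-e^{-u}\mathcal L^\nu e^u$, we obtain

$$
I^\nu(m)=\sup_u\ m\bigl(\min_kh^u_k\bigr).
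$$

By Lemma 1(iii), the odd part of $u$ is a certificate for $\min_kh_k^u$. Each term of the supremum is continuous in $\nu$, which gives the last claim. ∎

The same symmetrization shows that, for a measure $\rho$ on $\Omega$, $I^\nu(\rho)$ is the infimum of $I^\nu(m)$ over symmetric $m$ with marginal $\rho$. It therefore suffices to prove Theorem 1 on phase space. We use three elementary properties of certificates.

**(P1)** A certificate remains one if $a$ is increased or $b$ is decreased.

**(P2)** If $\phi$ is a $(\nu;a,b)$-certificate for $f$ and $C\ge1$, then $\phi/C$ is a $(\nu;a/C,Cb)$-certificate for $f/C$. This follows from $\mathcal E\ge0$ and $\cosh(z/C)-1\le(\cosh z-1)/C$.

**(P3)** A certificate satisfies (8) also when $g$ is not even. If a test function that is not odd satisfies (8), then its odd part is a certificate. Both statements hold because $F$ is convex in $(g_k^2)_k$, concave in $\phi$, and invariant under $(g,\phi)\mapsto(Rg,-R\phi)$.

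We also need two standard inequalities. First, every probability vector $w$ satisfies

$$
\Bigl|\sum_kw_kc_k\Bigr|\le\frac K2\sum_k|w_k-\omega_k|\le K\Bigl[1-\Bigl(\sum_k\sqrt{w_k\omega_k}\Bigr)^2\Bigr]^{1/2}. \tag{9}
$$

The first step uses (2) and $|c_k-c_l|\le K$, and the second is Cauchy–Schwarz. Next, writing $\|\cdot\|$ for the norm of $L^2(M)$, the Gaussian Poincaré inequality gives

$$
\|h\|\le\|\nabla h\|\qquad\text{for odd }h\in H^1(M). \tag{10}
$$

This also holds for vector-valued and matrix-valued $h$.

## IV. Infinite switching limit

We first turn a certificate for STMD into one for ITS, with a loss that does not depend on $\nu$.

**Lemma 3.** *If $f$ has a $(\nu;\gamma,\gamma)$-certificate, then it has an $(\infty;a_1,b_1)$-certificate, where*

$$
a_1=\gamma\bigl(1+\tfrac52\kappa+7\kappa^2\bigr),\qquad b_1=\gamma\,\frac{1+\kappa}{1+2\kappa}.
$$

*Proof.* Let $\phi$ be the given certificate. Put $s=1/(1+2\kappa)$ and

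$$
\psi=\frac1s\ln\sum_k\omega_ke^{s\phi_k},\qquad w_k=\omega_ke^{s(\phi_k-\psi)},\qquad B=\sum_kw_kc_k .
$$

Then $w$ is a probability vector, $\psi$ and $B$ are smooth with compact support, and $\nabla\psi=\sum_kw_k\nabla\phi_k$.

Fix $x$ and an even, nonnegative $G\in H^1(M)$. By (P3) we may apply (8) to $g_k=Ge^{s(\phi_k-\psi)/2}$. The left side is then $\int fG^2dM$. To estimate the right side, set

$$
X=\|\nabla G\|,\qquad Y=\|G\nabla\psi\|,\qquad Z^2=\int G^2\sum_kw_k|\nabla\phi_k-\nabla\psi|^2dM .
$$

*Friction terms.* Since $\sum_kw_k(\nabla\phi_k-\nabla\psi)=0$,

$$
\sum_k\omega_k\|\nabla g_k\|^2=X^2+\frac{s^2}4Z^2,\qquad \sum_k\omega_k\|g_k\nabla\phi_k\|^2=Y^2+Z^2. \tag{11}
$$

*Switching term.* Symmetrizing (6) in $k$ and $l$ gives

$$
\mathcal J(g,\phi)=\sum_{k,l}\omega_kq_{kl}\,g_kg_l\Bigl[\cosh\frac{s(\phi_k-\phi_l)}2-\cosh(\phi_k-\phi_l)\Bigr]\le0. \tag{12}
$$

This removes $\nu$ from the problem.

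*Transport term.* By (2),

$$
\bar{\mathcal A}\psi=\sum_kw_k\bar{\mathcal A}\phi_k-\frac1s\,p\cdot B,\qquad
\sum_kw_kc_k\cdot\nabla\phi_k=\frac1s\nabla\cdot B+B\cdot\nabla\psi .
$$

Hence $\sum_kw_k\mathcal A\phi_k=\bar{\mathcal A}\psi+s^{-1}(p\cdot B-\nabla\cdot B)-B\cdot\nabla\psi$. Gaussian integration by parts gives

$$
\int G^2(p\cdot B-\nabla\cdot B)\,dM=2\int G\,\nabla G\cdot B\,dM, \tag{13}
$$

and so

$$
-\int\sum_k\omega_kg_k^2\mathcal A\phi_k\,dM\le-\int G^2\bar{\mathcal A}\psi\,dM+\|GB\|\Bigl(\frac{2X}s+Y\Bigr). \tag{14}
$$

*Bound on $B$.* The field $B$ need not be odd, but it is dominated by the norm of an odd field. Let $\xi=(\sqrt{w_k})_k$, a unit vector, and let $\Sigma_\pm=\sum_k\omega_ke^{\pm s\phi_k}$. The oddness of $\phi$ and Jensen's inequality for $y\mapsto y^{-1/2}$ give

$$
0<\xi\cdot R\xi=(\Sigma_+\Sigma_-)^{-1/2}\le\Sigma_+^{-1/2}\sum_k\omega_ke^{s\phi_k/2}=\sum_k\sqrt{w_k\omega_k}.
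$$

The matrix field $\Xi=2^{-1/2}\bigl(\xi\xi^{\mathsf T}-R(\xi\xi^{\mathsf T})\bigr)$ is odd. Its Hilbert–Schmidt norm satisfies $|\Xi|^2=1-(\xi\cdot R\xi)^2\le1$, so (9) gives $|B|\le K|\Xi|$.

Since $\xi$ is a unit vector, $|\nabla(\xi\xi^{\mathsf T})|=\sqrt2\,|\nabla\xi|$. Also $\|G\nabla\xi\|=sZ/2$, and $G$ is even. Applying (10) to $G\Xi$, we find

$$
\|GB\|\le K\|\nabla(G\Xi)\|\le K(X+sZ). \tag{15}
$$

*Conclusion.* By (11), (12), (14), (15) and $s\le1$,

$$
\int fG^2dM\le F^\infty_{\gamma,\gamma}(G,\psi)+\gamma\Bigl[\kappa(X+sZ)\Bigl(\frac{2X}s+Y\Bigr)-\frac34Z^2\Bigr].
$$

Maximizing over $Z$ bounds the bracket by

$$
\frac{2\kappa}sX^2+\kappa XY+\frac{\kappa^2}3(2X+sY)^2
\le\Bigl(\frac{5\kappa}{2s}+2\kappa^2\Bigr)X^2+\Bigl(\frac{s\kappa}2+s^2\kappa^2\Bigr)Y^2 .
$$

The coefficient of $X^2$ equals $\frac52\kappa+7\kappa^2$. Since $s\kappa\le\frac12$, the coefficient of $Y^2$ is at most $s\kappa=1-b_1/\gamma$. Thus $\int fG^2dM\le F^\infty_{a_1,b_1}(G,\psi)$. By (P3), the odd part of $\psi$ is the required certificate. ∎

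**Proof of Theorem 1(a).** The constant $C=(1+3\kappa)^2$ satisfies $a_1/C\le\gamma\le Cb_1$. If $f$ has a $(\nu;\gamma,\gamma)$-certificate, then Lemma 3, (P2) and (P1) give an $(\infty;\gamma,\gamma)$-certificate for $f/C$. Now apply Lemma 2. ∎

The passage from ITS back to STMD is simpler.

**Lemma 4.** *Let $\nu>0$ and $b>K^2/(4\lambda\nu)$. An $(\infty;a,b)$-certificate $\psi$ for $f$, regarded as independent of $k$, is a $\bigl(\nu;a,b-K^2/(4\lambda\nu)\bigr)$-certificate for $f$.*

*Proof.* Given $g$, let $G^2=\sum_k\omega_kg_k^2$. Then $|\nabla G|^2\le\sum_k\omega_k|\nabla g_k|^2$ and $\mathcal J(g,\psi)=\mathcal E(g)$. Using (2), (3), and (9) with $w_k=\omega_kg_k^2/G^2$, we get

$$
\Bigl|\sum_k\omega_kg_k^2\mathcal A\psi-G^2\bar{\mathcal A}\psi\Bigr|
\le KG\sqrt{\operatorname{Var}_\omega g}\,|\nabla\psi|
\le\nu\mathcal E(g)+\frac{K^2}{4\lambda\nu}G^2|\nabla\psi|^2 .
$$

Therefore $F^\infty_{a,b}(G,\psi)\le F^\nu_{a,\,b-K^2/(4\lambda\nu)}(g,\psi)$. ∎

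**Proof of Theorem 1(c).** For the lower bound, scale an $(\infty;\gamma,\gamma)$-certificate for $f$ by (P2) with $C=1+\delta$. Lemma 4 and (P1) turn it into a $(\nu;\gamma,\gamma)$-certificate for $f/(1+\delta)$.

For the upper bound, let $\phi$ be a $(\nu;\gamma,\gamma)$-certificate for $f$. Take $g_k=G$, $\psi=\sum_k\omega_k\phi_k$ and $B=\sum_k\omega_kc_k\phi_k$. By (2),

$$
\sum_k\omega_k\mathcal A\phi_k=\bar{\mathcal A}\psi+p\cdot B-\nabla\cdot B .
$$

The projections of the $c_k$ on any direction have mean zero and lie in an interval of length $K$, so $|B|\le\frac K2\sqrt{\operatorname{Var}_\omega\phi}$. Moreover, $\mathcal J(g,\phi)\le-G^2\mathcal E(\phi)\le-\lambda G^2\operatorname{Var}_\omega\phi$. Equation (13) and Young's inequality give

$$
F^\nu_{\gamma,\gamma}(g,\phi)\le F^\infty_{\gamma,\gamma}(G,\psi)+\frac{K^2}{4\lambda\nu}\|\nabla G\|^2=F^\infty_{\gamma(1+\delta),\gamma}(G,\psi).
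$$

By (P2) and (P1), $f/(1+\delta)$ has an $(\infty;\gamma,\gamma)$-certificate. Both bounds now follow from Lemma 2. ∎

## V. Generalizations

### A. Two finite switching frequencies

Parts (a) and (c) already compare $\nu$ with $\nu'$ when $\nu'$ is large. For small $\nu'$ we interpolate between a certificate at frequency $\nu$ and a label-independent certificate at a higher frequency $\nu_*$.

**Lemma 5.** *Let $0\le\nu<\nu'<\nu_*$ and $b\ge a+8\nu_*$. Suppose that $f$ has a $(\nu;a,b)$-certificate $\phi$, and a $(\nu_*;a,b)$-certificate $\psi$ that does not depend on $k$. Then $f$ has a $(\nu';a+4\nu_*,b)$-certificate.*

*Proof.* Choose $t\in(0,1)$ such that $\nu'=t\nu+(1-t)\nu_*$. For real $z$, define

$$
\tau=\operatorname{artanh}(t\tanh z),\qquad D=1+(1-t^2)\sinh^2z,\qquad \alpha=\tau',\qquad \zeta=\sqrt{\frac{1-t^2}t}\,\sinh\tau .
$$

Then $\alpha=t/D\in(0,1)$, $\cosh\tau=\cosh z/\sqrt D$ and $\sinh\tau=t\sinh z/\sqrt D$. It follows that

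$$
\begin{gathered}
\sqrt\alpha\cosh z=\sqrt t\cosh\tau,\qquad \sqrt\alpha\sinh z=t^{-1/2}\sinh\tau,\\
1-\alpha=(1-t)\cosh^2\tau+(t^{-1}-1)\sinh^2\tau .
\end{gathered} \tag{16}
$$

We also have

$$
|\alpha'|\le2\alpha(1-\alpha),\qquad \zeta^2\le1,\qquad (\zeta')^2\le2\alpha(1-\alpha). \tag{17}
$$

The first bound follows from $|D'|\le(1-t^2)(1+2\sinh^2z)=2D-1-t^2\le2(D-t)$. The second follows from $\zeta^2=t-\alpha$. For the third, use $(\zeta')^2=\alpha(D-t^2)/D^2$ together with $D-t^2\le2(D-t)$ and $D\ge1$.

Evaluate these functions at $z_k=\phi_k-\psi$, and set $\chi_k=\psi+\tau_k$. This is an odd test function. Given an even $g$, define the even functions

$$
g^{(1)}_k=g_k\sqrt{\alpha_k},\qquad g^{(2)}_k=g_k\sqrt{1-\alpha_k}.
$$

Adding the two certificate inequalities gives

$$
\int f\sum_k\omega_kg_k^2\,dM\le F^\nu_{a,b}(g^{(1)},\phi)+F^{\nu_*}_{a,b}(g^{(2)},\psi). \tag{18}
$$

We compare the right side with $F^{\nu'}_{a,b}(g,\chi)$ term by term, using

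$$
X^2=\sum_k\omega_k\|\nabla g_k\|^2,\qquad Z^2=\int\sum_k\omega_kg_k^2\alpha_k(1-\alpha_k)|\nabla z_k|^2dM .
$$

*Transport and friction terms.* For each label, the chain rule and (17) give

$$
\begin{aligned}
\alpha\mathcal A\phi+(1-\alpha)\mathcal A\psi&=\mathcal A\chi,\\
\alpha|\nabla\phi|^2+(1-\alpha)|\nabla\psi|^2&=|\nabla\chi|^2+\alpha(1-\alpha)|\nabla z|^2,\\
|\nabla g^{(1)}|^2+|\nabla g^{(2)}|^2&=|\nabla g|^2+\frac{g^2(\alpha')^2|\nabla z|^2}{4\alpha(1-\alpha)}\le|\nabla g|^2+g^2\alpha(1-\alpha)|\nabla z|^2 .
\end{aligned}
$$

These terms contribute an excess of at most $(a-b)Z^2$.

*Switching terms.* The functional $\mathcal J$ depends on its second argument only through differences between labels. By (6) and (16),

$$
\mathcal J(g^{(1)},\phi)=\mathcal J(g^{(1)},z)=t\,\mathcal E(g\cosh\tau)-t^{-1}\mathcal E(g\sinh\tau).
$$

By (16), $g^{(2)}$ is the length of the vector $\bigl(\sqrt{1-t}\,g\cosh\tau,\ \sqrt{t^{-1}-1}\,g\sinh\tau\bigr)$. The triangle inequality therefore gives

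$$
\mathcal J(g^{(2)},\psi)=\mathcal E(g^{(2)})\le(1-t)\mathcal E(g\cosh\tau)+(t^{-1}-1)\mathcal E(g\sinh\tau).
$$

Since $\mathcal J(g,\chi)=\mathcal J(g,\tau)$, the choice of $t$ yields

$$
\nu\mathcal J(g^{(1)},\phi)+\nu_*\mathcal J(g^{(2)},\psi)\le\nu'\mathcal J(g,\chi)+(\nu_*-\nu)\,\mathcal E(g\zeta).
$$

Now $\mathcal E(v)\le2\sum_k\omega_kv_k^2$, and each $g_k\zeta_k$ is odd. By (10) and (17),

$$
\int\mathcal E(g\zeta)\,dM\le2\sum_k\omega_k\|\nabla(g_k\zeta_k)\|^2\le4X^2+8Z^2 .
$$

The right side of (18) is thus at most $F^{\nu'}_{a+4\nu_*,\,b}(g,\chi)+(a-b+8\nu_*)Z^2$, and the last term is nonpositive. ∎

**Proof of Theorem 1(b).** Assume $\nu<\nu'$, and put $\epsilon=\kappa/\sqrt\lambda\ge\kappa$. Set

$$
C=(1+4\epsilon)^2,\quad \theta=\frac\epsilon{1+2\epsilon},\quad \nu_*=\frac{\gamma\theta}4,\quad a=\gamma(1-\theta),\quad b=\gamma(1+\theta).
$$

We have $C(1-\theta)\ge1+\frac52\epsilon+7\epsilon^2$, as one sees by multiplying by $1+2\epsilon$ and comparing coefficients. Also $b_1\ge\gamma(1-\theta)$ and $K^2/(4\lambda\nu_*)=\gamma\epsilon(1+2\epsilon)$. Hence

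$$
\frac{a_1}C\le a,\qquad Cb_1-\frac{K^2}{4\lambda\nu_*}\ge b. \tag{19}
$$

Suppose that $f$ has a $(\nu;\gamma,\gamma)$-certificate. By (P2) and (P1), $f/C$ has a $(\nu;a,b)$-certificate. By Lemma 3, (P2), Lemma 4 and (19), it also has a label-independent $(\nu'';a,b)$-certificate for every $\nu''\ge\nu_*$.

If $\nu'\ge\nu_*$, take $\nu''=\nu'$. Otherwise apply Lemma 5, noting that $b=a+8\nu_*$ and $a+4\nu_*=\gamma$. In both cases (P1) gives a $(\nu';\gamma,\gamma)$-certificate for $f/C$, and Lemma 2 completes the proof. ∎

### B. Longer ladders and other tempering schemes

Consider an ordered ladder with $n_k^{-1}=\int e^{-\beta_kV}dx$ and Metropolis moves that propose each neighbor with probability $\frac12$. Then $\ln\omega_k$ is concave in $\beta_k$, so $\omega$ is unimodal. Let $k_0$ be a mode. Cauchy–Schwarz along the path from $k$ to $k_0$ gives

$$
\operatorname{Var}_\omega v\le\sum_k\omega_k(v_k-v_{k_0})^2\le N^2\sum_j\min(\omega_j,\omega_{j+1})(v_{j+1}-v_j)^2=2N^2\mathcal E(v).
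$$

We may therefore take $\lambda=1/(2N^2)$, whatever the potential.

The proof of Theorem 1 never uses the special form of the $U_k$. The theorem holds for arbitrary smooth $U_1,\dots,U_N$, which includes Hamiltonian tempering. It also holds for force-scaled replica exchange. There the label is a permutation $\sigma$, the potentials are $U_\sigma=\sum_i\beta_{\sigma(i)}V(x_i)$, and $\nu=\infty$ is the infinite swapping dynamics on the mixture potential [5].

## VI. Connection with the overdamped theory of ITS

Both STMD and ITS estimate the physical average of an observable $O$ by

$$
\int_0^TO(x_t)\,\omega_1(x_t)\,dt\Big/\int_0^T\omega_1(x_t)\,dt .
$$

This depends only on the empirical distribution of the configuration. The rate functional of any error event for this estimator is therefore an infimum of $I^\nu(\rho)$ over a set that does not depend on $\nu$. It satisfies all three inequalities of Theorem 1.

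We now check that Theorem 1 contains the overdamped ordering of these rates. Let $\tilde{\mathcal L}^\nu=\Delta_x-\nabla_xU_k\cdot\nabla_x+\nu\mathcal Q$ be the force-scaled overdamped generator. It is reversible, so its Donsker–Varadhan functional is the Dirichlet form [5, 10]

$$
\tilde{\mathcal I}^\nu(\mu)=\int\Bigl[\sum_k\omega_k|\nabla_xh_k|^2+\nu\mathcal E(h)\Bigr]e^{-U}dx,\qquad \mu=h_k^2e^{-U_k}dx,
$$

and is infinite unless $\mu$ has this form with $h_k\in H^1(\Omega)$. Let $\tilde I^\nu(\rho)$ be its infimum over measures with position marginal $\rho$. Let $\tilde I^\infty$ be the corresponding functional for the single potential $U$.

**Proposition 3.** *For $0\le\nu\le\infty$ and every $\rho$, we have $\gamma I^{\nu/\gamma}(\rho)\to\tilde I^\nu(\rho)$ as $\gamma\to\infty$.*

*Proof.* The case $\nu=\infty$ is the case $N=1$, so let $\nu<\infty$. For the upper bound, apply (7) to $\mu\otimes M$. Integration by parts turns the transport term into

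$$
2\sum_k\int h_k\nabla_xh_k\cdot\nabla\phi_k\,e^{-U_k}dx\,dM .
$$

Young's inequality and $\mathcal J\le\mathcal E$ give $\gamma\mathcal I^{\nu/\gamma}(\mu\otimes M)\le\tilde{\mathcal I}^\nu(\mu)$.

For the lower bound, take symmetric $\mu^\gamma$ with marginal $\rho$ such that $\gamma\mathcal I^{\nu/\gamma}(\mu^\gamma)$ has a finite limit along a sequence $\gamma\to\infty$. Formula (7) with $\phi=0$ and the Gaussian inequality $\|pg\|^2\le2d\|g\|^2+4\|\nabla g\|^2$ show that $\mu^\gamma(|p|^2)$ stays bounded.

By a cutoff in $p$, we may then use $u_k=v_k(x+p/\gamma)$ in (4), for any smooth $v$. This is the usual coordinate for overdamped limits; see [14]. Direct computation gives

$$
\gamma\,e^{-u}\mathcal L^{\nu/\gamma}e^u=(e^{-v}\tilde{\mathcal L}^\nu e^v)(x)+O(|p|/\gamma).
$$

Hence every limit point $\mu$ of the $(x,k)$-marginals satisfies $\tilde{\mathcal I}^\nu(\mu)\le\lim\gamma\mathcal I^{\nu/\gamma}(\mu^\gamma)$. ∎

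Apply Theorem 1 at the frequencies $\nu/\gamma$ and $\nu'/\gamma$, and let $\gamma\to\infty$. For $0<\nu\le\nu'$ we obtain

$$
\tilde I^\nu(\rho)\le\tilde I^{\nu'}(\rho)\le\tilde I^\infty(\rho)\le\Bigl(1+\frac{K^2}{4\lambda\nu}\Bigr)\tilde I^\nu(\rho).
$$

The first two inequalities are the efficiency ordering of [3]. The last one bounds how much ITS can gain. The uniformity in $\nu$ of parts (a) and (b) is essential here, since the factor in (c) does not tend to one in this scaling.

## VII. Examples

In both examples $\Omega=\mathbb R/2\pi\mathbb Z$, $\beta_1=1$, $\beta_2=\frac12$ and $n_1=n_2=1$, with Metropolis switching.

### A. A harmonic well at low friction

Fix a smooth $V$ with $V(x)=x^2/2$ for $|x|\le2$. We construct a distribution of positions that frictionless ITS can sustain, but that frictionless motion at fixed labels cannot.

On $|x|\le2$ we have $U=\Phi(x^2)$, where $\Phi(y)=-\ln(e^{-y/2}+e^{-y/4})$ is increasing and strictly concave. The orbit of the Hamiltonian $p^2/2+U$ with amplitude one has position density proportional to $(\Phi(1)-\Phi(x^2))^{-1/2}$. By strict concavity, its ratio to the arcsine density $\pi^{-1}(1-x^2)^{-1/2}$ is strictly increasing in $x^2$. Its second moment therefore exceeds the arcsine value $\frac12$. By continuity the same holds for amplitudes near one.

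Let $m=\chi(p^2/2+U)^2\,dx\,dp$ on $|x|<1$, where $\chi$ is smooth, normalized, and supported in a short interval just below $U(1)$. The position marginal $\rho$ of $m$ satisfies $\rho(x^2)>\frac12$. Since $m$ is invariant under $\bar{\mathcal A}$, formula (7) gives

$$
I^\infty(\rho)\le I^\infty(m)=\gamma J, \tag{20}
$$

with $J\in(0,\infty)$ independent of $\gamma$.

For symmetric $\mu$ with position marginal $\rho$, define

$$
r(\mu)=\sup\bigl\{|\mu(\mathcal A\phi)|:\ \phi\text{ an odd test function},\ |\phi|\le1,\ |\partial_p\phi|\le1\bigr\}.
$$

We claim that $\inf_\mu r(\mu)>0$. Suppose instead that $r(\mu_j)\to0$. Use test functions equal to $\frac12x\vartheta(p)$ on $|x|\le1$, where $\vartheta$ is a slowly cut off version of $\tanh$. Removing the cutoff gives $\mu_j(p\tanh p)\le1+2r(\mu_j)$, so the sequence is tight.

A limit point $\mu$ has marginal $\rho$ and satisfies $\mu(\mathcal A\phi)=0$ for all odd test functions. By symmetry it does so for even ones too. The component of $\mu$ with label $k$ is therefore invariant under the Hamiltonian flow of $p^2/2+U_k$. An orbit that stays in $|x|\le1$ is a harmonic oscillation of amplitude at most one, and along it the average of $x^2$ is at most $\frac12$. This contradicts $\rho(x^2)>\frac12$ and proves the claim.

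Fix $0<r_0<\inf_\mu r(\mu)$. For each $\mu$, choose $\phi$ as in the definition of $r(\mu)$ with $-\mu(\mathcal A\phi)\ge r_0$, and insert $s\phi$ in (7). Since $\mathcal J(g,s\phi)\ge-(\cosh2s-1)\sum_k\omega_kg_k^2$, we obtain

$$
I^\nu(m)\ge I^\nu(\rho)\ge\sup_{s>0}\bigl[r_0s-\gamma s^2-\nu(\cosh2s-1)\bigr]. \tag{21}
$$

For every fixed $\nu<\infty$, the right side stays bounded away from zero as $\gamma\to0$, whereas (20) tends to zero. For this deviation of the positions, every finite frequency thus outperforms ITS by a factor of order at least $1/\gamma$.

If instead $\nu\to0$ at fixed $\gamma$, the right side of (21) tends to $r_0^2/(4\gamma)$. For small $\nu>0$ we therefore have

$$
\frac{I^\nu(m)}{I^\infty(m)}\ge\frac{r_0^2}{8JK^2}\,\kappa^2. \tag{22}
$$

### B. A corrugated potential at high friction

Let $\gamma=n$ be a large integer, and let $V=\cos x+n^{-1}\sin nx$. Then $K\le1$, so $\kappa\le1/n$. Below, $C$ and $c_0$ denote positive constants independent of $n$. Put

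$$
\sigma(x)=2+\cos x\sin nx,\qquad \Gamma(y)=2\sin^2(\pi y)\,\mathbf 1_{[1,2]}(y),
$$

$$
m(dx,dp)=\frac{\Gamma(|p|/\sigma)}{2L\sigma^2}\,dx\,dp,\qquad L=\int\frac{dx}\sigma\in\Bigl[\frac{2\pi}3,2\pi\Bigr].
$$

This measure is symmetric and supported in $1\le|p|\le6$. Differentiating its density shows that it is invariant under the vector field $p\,\partial_x+(p^2\sigma'/\sigma)\,\partial_p$.

*The rate of ITS.* With $\ell=p^2\sigma'/\sigma+U'$, invariance gives $-m(\bar{\mathcal A}\psi)=m(\ell\,\partial_p\psi)$. The supremum in (7) is thus attained by an odd test function $\psi$ with $\partial_p\psi=\ell/(2n)$ on the support of $m$. This derivative is bounded there, uniformly in $n$. The term $\int\|\nabla G\|^2d\rho$ is positive and uniformly bounded, because $1\le\sigma\le3$. Hence

$$
0<I^\infty(m)\le Cn. \tag{23}
$$

*The effect of a fixed label.* We have $c_1=\frac12\omega_2V'$ and $c_2=-\frac12\omega_1V'$, with $\omega_2=(1+e^{-V/2})^{-1}$. Integrating over $p$ gives

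$$
m(c_k\partial_p\psi)=\frac{\int y^2\Gamma\,dy}{2L}\cdot\frac1n\int c_k\sigma'\,dx+O(1/n).
$$

By the Riemann–Lebesgue lemma and $\int\cos x\,dx=0$, for both $k=1$ and $k=2$,

$$
\frac1n\int c_k\sigma'\,dx\longrightarrow\frac14\int\frac{\cos x}{1+e^{-(\cos x)/2}}\,dx>0 .
$$

Thus $m(c_k\partial_p\psi)\ge c_0$ for both labels when $n$ is large.

*The rate at $\nu=0$.* Let $\mu=w_km$ be any symmetric measure with marginal $m$ and $\mathcal I^0(\mu)<\infty$. Put $W^2=\sum_km(|\partial_p\sqrt{w_k}|^2)$. Taking $\phi_k=\psi$ in (7) gives

$$
\mathcal I^0(\mu)\ge I^\infty(m)+nW^2+\sum_km(w_kc_k\partial_p\psi). \tag{24}
$$

Next take $\phi_k=v_k(x)\operatorname{sgn}p$ near the support of $m$. Since $\partial_p\phi_k=0$ there, the expression in (7) is affine in $v$. Finiteness then forces $m(|p|\,v_k'\,w_k)=0$ for all smooth $v_k$. In other words,

$$
\bar w_k=\int y\,w_k(x,\sigma y)\,\Gamma(y)\,dy\Big/\int y\,\Gamma(y)\,dy
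$$

is constant for almost every $x$. These constants are nonnegative and sum to one.

The density $\Gamma$ satisfies the Poincaré inequality $\operatorname{Var}_\Gamma h\le(3\pi^2)^{-1}\int(h')^2\Gamma\,dy$, as one sees by expanding $h\sin\pi y$ in a sine series. By Cauchy–Schwarz, $\bar w_k$ differs from the $\Gamma$-mean of $w_k(x,\sigma y)$ by at most its standard deviation. Therefore $\|w_k-\bar w_k\|_{L^2(m)}\le CW$. For large $n$, (24) now gives

$$
\mathcal I^0(\mu)\ge I^\infty(m)+c_0+nW^2-CW\ge I^\infty(m)+\tfrac12c_0 .
$$

The same lower bound holds for $I^0(m)$. By (23) and the lower semicontinuity in Lemma 2, for each large $n$ and all small enough $\nu>0$,

$$
\frac{I^\nu(m)}{I^\infty(m)}\ge1+\frac{c_0}{4Cn}. \tag{25}
$$

**Proof of Theorem 2.** For small $\kappa_0$, use (25) with $n=\lceil1/\kappa_0\rceil$. For large $\kappa_0$, use (22) with $\gamma=K/\kappa_0$. On the remaining compact range, use (25) with one fixed large $n$. In each case the ratio is at least $(1+c_*\kappa_0)^2$ if $c_*$ is small enough. ∎

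## VIII. Conclusion

With inertia, faster switching does not always increase the rate functional, and ITS is not always the best member of the simulated tempering family. The largest possible loss is governed by the ratio $\kappa$ of the force spread to the friction. The worst-case factor by which a finite frequency outperforms ITS lies between $(1+c_*\kappa)^2$ and $(1+3\kappa)^2$. The preference for ITS found in [3] is therefore justified up to a relative error $O(\kappa)$ when friction dominates, and it can be reversed by a large factor when friction is weak.

We have worked with smooth potentials in a periodic box, and we have not optimized the numerical constants. The example at high friction is a measure on phase space, and we do not know whether the term linear in $\kappa$ is also needed for positions alone. We also do not know whether $\lambda$ can be removed from Theorem 1(b).

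## Appendix: Derivation of the rate functional

We prove Lemma 1. The arguments in parts 1 and 3 below are those of Donsker and Varadhan [10]. We include them so that no regularity of $\mu$ has to be assumed.

### 1. Semigroup form

Let $P_t$ be a conservative Feller semigroup whose generator $\mathcal G$ has $C_c^\infty$ as a core. Then

$$
\sup_{u\in C_c^\infty}\mu(-e^{-u}\mathcal Ge^u)=\sup_{t>0}\ \sup_h\ \frac1t\,\mu\Bigl(\ln\frac h{P_th}\Bigr), \tag{A1}
$$

where $h$ ranges over bounded measurable functions with positive infimum.

To see this, call the left side $I$. Taking $h=e^u$ and letting $t\to0$ shows that the right side is at least $I$. Conversely, the core property gives $\mu(-\mathcal Gh/h)\le I$ for every positive $h\in1+\operatorname{Dom}\mathcal G$. Apply this to $P_sh$ and integrate over $s\in[0,t]$. Then pass to measurable $h$ by approximation in $L^1(\mu+\mu P_t)$, keeping uniform upper and lower bounds.

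These hypotheses hold for $\mathcal L^\nu$. For each label, the noise is additive and all derivatives of the drift are bounded. The diffusion semigroup therefore preserves the smooth functions that decay, with all their derivatives, faster than any power of $|p|$. These functions form a core, and by cutoff so does $C_c^\infty$. The jumps are a bounded perturbation.

Moreover, for $t>0$ the transition probabilities are absolutely continuous with respect to $\varrho$, by Hörmander's theorem applied between jumps. The same statements hold for an Ornstein–Uhlenbeck process whose label switches at bounded continuous rates.

### 2. Invariance under the flip

Let $P_t$ be the semigroup of $\mathcal L^\nu$. In $L^2(\varrho)$, the operator $\mathcal A$ is antisymmetric and changes sign under $R$, while $\mathcal S$ and $\mathcal Q$ are symmetric and commute with $R$. Thus $P_t^*=RP_tR$, and $\mathcal I^\nu(R\mu)$ is the functional (A1) of $\mu$ for the semigroup $P_t^*$.

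Assume that $\mathcal I^\nu(R\mu)<\infty$. Testing with $h=1+j\mathbf 1_E$, where $\varrho(E)=0$ and $j\to\infty$, shows that $\mu\ll\varrho$.

Now fix $t$ and $h$, and let $f=\ln(h/P_th)$. Since $e^fP_th=h$, the functions $(e^fP_t)^j1$ are uniformly bounded. By duality, the integrals $\varrho((e^fP_t^*)^j1)$ are bounded too. For $0<\theta<1$, the function

$$
H=\sum_{j\ge0}\theta^j(e^fP_t^*)^j1
$$

is therefore finite almost everywhere. It satisfies $H\ge1$ and $H\ge\theta e^fP_t^*H$.

Let $H_j=\min(H,j)$. The ratio $H_j/P_t^*H_j$ is at least $\theta e^f$ on $\{H\le j\}$, and at least one elsewhere. By (A1),

$$
t\,\mathcal I^\nu(R\mu)\ge\int_{\{H\le j\}}(f+\ln\theta)\,d\mu .
$$

Let $j\to\infty$ and then $\theta\to1$, and take the supremum over $h$ and $t$. This gives $\mathcal I^\nu(R\mu)\ge\mathcal I^\nu(\mu)$. Exchanging $\mu$ and $R\mu$ proves part (i).

### 3. A reversible problem at fixed configuration

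Write a test function as $u=v+\phi$, with $v$ even and $\phi$ odd. Put $q^\phi_{kl}=q_{kl}\cosh(\phi_k-\phi_l)$, and let $\mathcal Q^\phi$ be the jump generator with these rates. The even part of $e^{-u}\mathcal L^\nu e^u$ is

$$
\mathcal A\phi+\gamma|\nabla\phi|^2+\nu\sum_l(q^\phi_{kl}-q_{kl})+e^{-v}\mathcal G_xe^v,\qquad \mathcal G_x=\gamma\mathcal S+\nu\mathcal Q^\phi. \tag{A2}
$$

The operator $\mathcal G_x$ acts at fixed $x$ and commutes with $R$. It is reversible with respect to $\pi=\omega\otimes M$, with Dirichlet form

$$
\mathcal D_x(g)=\int\Bigl[\gamma\sum_k\omega_k|\nabla g_k|^2+\nu\sum_{k,l}\omega_kq^\phi_{kl}(g_k^2-g_kg_l)\Bigr]dM .
$$

We claim that, for every probability measure $\mu_x$ in the variables $(p,k)$,

$$
\sup_v\mu_x(-e^{-v}\mathcal G_xe^v)=
\begin{cases}\mathcal D_x(g),&\mu_x=g^2\pi\text{ with }0\le g_k\in H^1(M),\\ \infty,&\text{otherwise.}\end{cases} \tag{A3}
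$$

The inequality "$\le$" follows from integration by parts and the elementary bounds

$$
2g\nabla g\cdot\nabla v-g^2|\nabla v|^2\le|\nabla g|^2,\qquad g_k^2e^{v_l-v_k}+g_l^2e^{v_k-v_l}\ge2g_kg_l .
$$

Together with (A2), this inequality proves part (iii).

For the converse, suppose that the left side of (A3) has a finite value $I$, and let $T_t=e^{t\mathcal G_x}$. As in part 2, $\mu_x=g^2\pi$ for some $g\ge0$. Use (A1) with $h_j=\min(g,j)+1/j$, together with $\ln y\ge1-1/y$. This gives

$$
tI\ge1-\int g^2\,\frac{T_th_j}{h_j}\,d\pi .
$$

The integrand is dominated by $g(T_tg+1)+g^2$. Letting $j\to\infty$, we find $tI\ge\int g(g-T_tg)\,d\pi$. By the spectral theorem, letting $t\to0$ shows that $g$ lies in the form domain and that $\mathcal D_x(g)\le I$. This proves (A3).

### 4. Integration over configurations

Let $\mu=\rho(dx)\mu_x$ be symmetric. Only the even part (A2) contributes to (4). Fix $\phi$ and maximize over $v$. By concavity and symmetry, the restriction to even $v$ may be dropped.

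The supremum over $v$ may also be taken separately at each $x$. Choose a countable family $v^1=0,v^2,\dots$ of test functions of $(p,k)$ that is dense in the $C^2$ norm among those supported in each ball of integer radius. Put

$$
\Theta_j(x)=\mu_x\bigl(-e^{-v^j}\mathcal G_xe^{v^j}\bigr),
$$

a bounded measurable function of $x$. For a finite smooth partition of unity $(\chi_j)$ on $\Omega$, concavity shows that $v=\sum_j\chi_jv^j$ achieves at least $\sum_j\int\chi_j\Theta_j\,d\rho$.

Smooth partitions of unity approximate measurable partitions in $L^1(\rho)$. The supremum over $v$ is therefore at least $\int\max_{j\le n}\Theta_j\,d\rho$ for every $n$. By monotone convergence it is at least $\int\sup_j\Theta_j\,d\rho$, and the reverse inequality is immediate. Inserting (A3) into (A2) and taking the supremum over odd $\phi$ gives part (ii). ∎
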